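# Clustering with Noisy Queries: Tight Bounds down to Logarithmic Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adaptive pairwise queries are needed to recover $k$ hidden clusters on $n$ elements from a persistently noisy oracle. For error probability $(1-\delta)/2$, Mazumdar and Saha proved a lower bound of $\Omega(nk/\delta^2)$, and an upper bound of $O(nk\log n/\delta^2)$ for clusters of size $\Omega(\log n/\delta^2)$. Xia and Huang showed that the answer is $\Theta(n(k+\log n)/\delta^2)$ when the clusters are few and much larger. We show that this formula fails in general. For clusters of size $\Omega(\log n/\delta^2)$ and error probability bounded away from zero, the query complexity is
$$\Theta\Big(\frac{n(k+\log n)}{\delta^2}+\frac{k^2\log^2k}{\delta^4}\Big).$$
The last term is a new unconditional lower bound, and it holds even for balanced clusterings. In particular, for constant noise and clusters of logarithmic size, a constant fraction of all pairs must be queried. The matching algorithm does not need to know $k$. Both bounds extend to asymmetric errors, and we also obtain the tight bound when arbitrarily small clusters are present.

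## 1 Introduction

A set of $n$ elements is divided into $k$ unknown clusters. An oracle tells us whether two chosen elements lie in the same cluster. Each answer is wrong with probability $(1-\delta)/2$, and asking again does not change it. Mazumdar and Saha [9] proposed this model for crowdsourced entity resolution and signed edge prediction. In entity resolution there are typically many entities with few records each, so large values of $k$ are of particular interest. In this paper we find the query complexity up to constant factors, from two clusters to clusters of logarithmic size.

**Clustering with a Faulty Oracle.** The main theorems of [9] show that $\Omega(nk/\delta^2)$ queries are necessary, and that $O(nk\log n/\delta^2)$ queries recover every cluster of size $\Omega(\log n/\delta^2)$. Del Pia, Ma and Tzamos [4] extended this upper bound to semi-random noise. Polynomial-time algorithms for larger clusters appear in [4, 8, 9, 11, 12, 15].

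The closest work on the logarithmic gap is by Xia and Huang [14]. They proved a lower bound of $\Omega(n\log n/\delta^2)$. They also recovered all clusters of size $\Omega(k^4\log n/\delta^2)$ in polynomial time with $O(n(k+\log n)/\delta^2+k^8\log^3n/\delta^4)$ queries. Their bounds meet for $k$ up to roughly $(n\delta^2)^{1/7}$.

**Planted Subgraphs.** Rácz and Schiffer [13] studied adaptive queries for a single planted clique. Huleihel, Mazumdar and Pal [6] gave bounds of order $k^2\log^2k/\delta^4$, in our notation, for detecting one dense subgraph on a $1/k$ fraction of the vertices of an Erdős–Rényi graph. Our new term has the same form. In their problem, however, everything outside the planted set is pure noise. In ours it consists of the other clusters, which the algorithm is learning at the same time. Conditioning on those clusters would reveal the target, so we need a different argument.

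**Stochastic Block Model.** The answers to all $\binom n2$ queries form a stochastic block model. For equal clusters, exact recovery from this full matrix becomes possible at cluster size of order $\log n/\delta^2$ [3]. Our results determine how much of the matrix must be read, down to a constant factor from that threshold.

**Contributions.** We allow the two kinds of error to have different probabilities.

**Problem (Query-Cluster).** The set $V=[n]$ is partitioned into unknown clusters $V_1,\dots,V_k$. Parameters $0<p<q<1$ are known. A query $\{u,v\}$ is answered "yes" with probability $1-p$ if $u$ and $v$ share a cluster, and with probability $1-q$ otherwise. Answers to distinct pairs are independent, and a repeated query receives the same answer. The task is to recover the clusters with few adaptive queries.

We assume throughout that $q\le Lp$ and $1-p\le L(1-q)$ for a constant $L$. Implied constants may depend on $L$, and logarithms are natural. Put
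$$\beta=\frac{(q-p)^2}{\min\{p(1-p),\,q(1-q)\}}.$$
This is within a constant factor of the divergence $\Delta(p\|q)$ used in [9]. For symmetric errors with probability bounded away from zero, $\beta=\Theta(\delta^2)$, and $\delta$ may tend to zero with $n$. Some assumption on the noise is necessary, because a perfect oracle needs at most $nk$ queries.

Fix a sufficiently large constant $C=C(L)$. We call a cluster *large* if it has at least $C\log n/\beta$ elements.

- *Lower Bound (Section 2).* Recovery needs $\Omega\big(n(k+\log n)/\beta+k^2\log^2k/\beta^2\big)$ queries, even if all clusters are large and of nearly equal size (Theorem 1). The second term is our main contribution. It exceeds the bounds of [9, 14] by a factor of up to $\log n$.
- *Information-Theoretic Optimal Algorithm (Section 3).* When all clusters are large, the same number of queries suffices, for arbitrary cluster sizes and unknown $k$ (Theorem 3). This saves a factor of up to $\log n$ over [9].
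- *Small Clusters (Section 4).* When the other clusters may be arbitrarily small, recovering all the large ones takes $\Theta\big(n(k+\log n)/\beta+k^2\log^2n/\beta^2\big)$ queries (Theorem 4).

## 2 Lower bound for the faulty-oracle model

Let $P$ and $Q$ be the laws of an answer inside a cluster and across clusters. The parameter $\beta$ is the larger of the two $\chi^2$-divergences between them. Hence
$$\sum_y\frac{P(y)^2}{Q(y)}\le e^\beta,\qquad \sum_y\frac{Q(y)^2}{P(y)}\le e^\beta,\qquad \mathrm{KL}(P\|Q),\ \mathrm{KL}(Q\|P)\le\beta. \tag{1}$$
The identities $\frac{q-p}{p(1-p)}=\frac qp-\frac{1-q}{1-p}$ and $\frac{q-p}{q(1-q)}=\frac{1-p}{1-q}-\frac pq$ show that $\beta\le L(q-p)\le L$.

A clustering is *balanced* if it has $k$ clusters, all with sizes in $[n/(2k),\,2n/k]$.

**Theorem 1 (Query-Cluster Lower Bound).** *Let $2\le k\le n\beta/(2C\log n)$. Suppose a randomized algorithm recovers every balanced clustering with probability at least $3/4$. Then on some balanced clustering its expected number of queries is*
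$$\Omega\Big(\frac{n(k+\log n)}{\beta}+\frac{k^2\log^2k}{\beta^2}\Big).$$

The second term comes from a stronger statement. In a *random clustering*, the elements receive independent uniform labels $\sigma(v)\in[k]$, and $V_i=\sigma^{-1}(i)$.

**Theorem 2.** *For every $L$ and $\eta\in(0,1)$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $\log k\le n\beta/k\le k^{1/100}$. Suppose an algorithm makes at most $ck^2\log^2k/\beta^2$ queries on a random clustering and outputs a partition. Then the expected number of true clusters among its parts is at most $\eta k$.*

The idea is as follows. To place an element, the algorithm must query it with about $d\approx\log k/\beta$ members of its own cluster. On this budget, most elements have so few queries that chance alone gives them only $\varepsilon d$ such partners. A recovered cluster must therefore be over-represented among the partners of its own members. Lemma 2 will show that it is then over-represented among the partners of many other elements too. A few random elements will witness this, and Lemma 1 shows that a few witnesses cannot serve many clusters.

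**Notation.** Until the end of the proof of Theorem 2, $k$ is sufficiently large in terms of $L$ and $\eta$, and $o(\cdot)$ refers to $k\to\infty$. Put
$$s=\frac nk,\qquad d=\Big\lfloor\frac{\log k}{200\beta}\Big\rfloor,\qquad \varepsilon=\frac{\eta}{4e^2}\,e^{-4000L/\eta},\qquad \rho=k^{-1/10},$$
$$M=\lceil k^{2/5}\rceil,\qquad b=\lfloor\varepsilon kd/M\rfloor,\qquad D=Mb.$$
Then $d\ge\log k/(400\beta)$, and
$$e^{5\beta d}\le k^{1/40},\qquad \log k\le400Ld,\qquad 200d\le s\le k^{1/100}d,\qquad \tfrac12\varepsilon kd\le D\le\varepsilon kd. \tag{2}$$

Take $c=\eta\varepsilon/(16\cdot400^2)$. By fixing its coins and padding, we may assume that the algorithm is deterministic and makes exactly $T$ distinct queries, where
$$T\le\eta kDd/8. \tag{3}$$
Its *transcript* is the sequence of answers, and *time $t$* is the moment after the $t$-th answer.

A set $S$ is *sparse at time $t$* if every $A\subseteq S$ contains at most $5d|A|$ of the first $t$ queried pairs. A *test* $(\tau,X)$ consists of a stopping time $\tau\le T$ of the transcript and a set $X$ of at most $D$ elements determined by the first $\tau$ answers. The test *catches* $V_i$ if $V_i$ is sparse at time $\tau$ and $|V_i\cap X|\ge d$.

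**Lemma 1.** *Fix tests $(\tau_a,X_a)$ for $a=1,\dots,J$, where $J\le k^{7/10}$. With probability $1-o(1)$, fewer than $\eta k/2$ clusters are caught by at least one of them.*

*Proof.* We use a truncated second moment, a standard tool for non-adaptive detection problems [1, 2]. Here it is taken under an auxiliary oracle that switches clusters on at stopping times.

**Step 1: Grouping the clusters.** Suppose at least $\eta k/2$ clusters are caught. Assign each to a test that catches it, and discard the tests that receive fewer than $k^{1/5}$ clusters. This loses at most $k^{9/10}$ clusters. Giving the value $0$ to all unassigned labels, we obtain a map $g:[k]\to\{0,\dots,J\}$ such that

- for $a\ge1$, the number $k_a=|g^{-1}(a)|$ is either $0$ or at least $k^{1/5}$;
- $k':=\sum_{a\ge1}k_a\ge\eta k/4$.

Fix any map with these two properties, and ignore the indices $a\ge1$ with $k_a=0$. Let $\mathcal E$ be the event that test $g(i)$ catches $V_i$ whenever $g(i)\ge1$. There are at most $k^k\le e^{400Lkd}$ maps, so it suffices to prove
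$$\Pr(\mathcal E)\le e^{-499Lkd}. \tag{4}$$

Define the *groups* $U_a=\bigcup_{g(i)=a}V_i$, and set $\tau_0=0$. Given the groups, the restrictions $\sigma_a:U_a\to g^{-1}(a)$ of $\sigma$ are independent and uniform. The event $\mathcal E$ implies
$$\mathcal F=\{\,|U_a\cap X_a|\ge k_ad\ \text{ for all }a\ge1\,\}.$$

**Step 2: A lazy oracle.** Let $\ell=P/Q$. For a labelling $\pi:U_a\to g^{-1}(a)$, let $\Lambda_t(\pi)$ be the product of $\ell(\text{answer})$ over those of the first $t$ queries whose two ends lie in one class of $\pi$. Let $I_a(\pi)$ be the indicator that all classes of $\pi$ are sparse at time $\tau_a$. Averaging over uniform $\pi$, put
$$Z_a=\mathbb E_\pi\big[\Lambda_{\tau_a}(\pi)I_a(\pi)\big].$$
Note that $Z_0=1$.

The lazy oracle draws the groups from their true distribution. At time $\tau_a$ it *wakes* group $a$, with ties broken in increasing order of $a$. Waking means drawing $\sigma_a$ with density $\Lambda_{\tau_a}I_a/Z_a$ relative to the uniform law, or uniformly if $Z_a=0$. A query is answered from $P$ if its ends lie in an awake group and have the same label. All other queries are answered from $Q$. We write $\widetilde\Pr$ and $\widetilde{\mathbb E}$ for this experiment.

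For a transcript $x$, let $Q(x)=\prod_tQ(x_t)$. In the true model,
$$\Pr(\sigma,x)=k^{-n}Q(x)\prod_a\Lambda_T(\sigma_a).$$
On $\mathcal E$ all the indicators $I_a(\sigma_a)$ equal $1$, and so all $Z_a$ are positive. Thus on $\mathcal E$,
$$\widetilde\Pr(\sigma,x)=k^{-n}Q(x)\prod_a\frac{\Lambda_{\tau_a}(\sigma_a)}{Z_a}\cdot\frac{\Lambda_T(\sigma_a)}{\Lambda_{\tau_a}(\sigma_a)}=\frac{\Pr(\sigma,x)}{\prod_aZ_a}.$$
The Cauchy–Schwarz inequality gives
$$\Pr(\mathcal E)^2\le\widetilde\Pr(\mathcal F)\cdot\widetilde{\mathbb E}\prod_{a\ge1}Z_a^2. \tag{5}$$

**Step 3: Bounding the probability of $\mathcal F$.** Consider the moment just before a group $a\ge1$ is woken. Condition on the transcript so far, and on the awake groups together with their labellings. These data determine $a$ and $X_a$. They were generated without looking at how the remaining elements are divided among the sleeping groups.

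Let $r$ be the total number of labels of the sleeping groups, including group $a$. Each remaining element then lies in $U_a$ independently with probability $k_a/r$. So the conditional probability that $|U_a\cap X_a|\ge k_ad$ is at most
$$\binom D{k_ad}\Big(\frac{k_a}r\Big)^{k_ad}\le\Big(\frac{eD}{rd}\Big)^{k_ad}.$$
We have $r^{k_a}(r-k_a)!\ge r!$. By induction on $r$, the conditional probability that every sleeping group satisfies its inequality is therefore at most $(eD/d)^{rd}/(r!)^d$. Taking $r=k'$ gives
$$\widetilde\Pr(\mathcal F)\le\Big(\frac{e^2\varepsilon k}{k'}\Big)^{k'd}\le\Big(\frac{4e^2\varepsilon}{\eta}\Big)^{\eta kd/4}=e^{-1000Lkd}. \tag{6}$$

**Step 4: Bounding the second moment.** Given the groups, draw two further uniform labellings $\sigma'_a,\sigma''_a$ of each group, independently of each other and of the lazy run. Set
$$\Pi_t=\prod_{a\ge1}\Lambda_{\min(t,\tau_a)}(\sigma'_a)\,\Lambda_{\min(t,\tau_a)}(\sigma''_a).$$
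Then
$$\widetilde{\mathbb E}\prod_{a\ge1}Z_a^2\le\widetilde{\mathbb E}\Big[\Pi_T\prod_{a\ge1}I_a(\sigma'_a)\Big].$$

Condition on the groups and on $\sigma',\sigma''$. Query $t$ changes $\Pi$ only if its ends lie in one group $U_a$ with $t\le\tau_a$. Its answer $y$ then has law $Q$. It multiplies $\Pi$ by $\ell(y)^j$, where $j\in\{0,1,2\}$ is the number of the two labellings under which its ends agree. By (1), this factor has mean $1$ if $j\le1$, and mean at most $e^\beta$ if $j=2$. Let $H_t$ count such queries with $j=2$ up to time $t$. Then $\Pi_te^{-\beta H_t}$ is a supermartingale starting at $1$.

For labels $i,i'$ with $g(i)=g(i')\ge1$, let $\Gamma_{ii'}$ be the number of elements with $\sigma'(v)=i$ and $\sigma''(v)=i'$. Put $\phi(x)=\min\{\binom x2,\,5dx\}$. No pair is queried twice. So if all $I_a(\sigma'_a)$ equal $1$, then $H_T\le\sum\phi(\Gamma_{ii'})$. This bound does not depend on the transcript, and hence
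$$\widetilde{\mathbb E}\prod_{a\ge1}Z_a^2\le\mathbb E\prod_{i,i'}e^{\beta\phi(\Gamma_{ii'})}\le\prod_{i,i'}\mathbb E\,e^{\beta\phi(\Gamma_{ii'})}.$$
The last step uses negative association [7]: for the coordinates of a multinomial vector and nonnegative nondecreasing functions $f_j$, one has $\mathbb E\prod f_j(\Gamma_j)\le\prod\mathbb Ef_j(\Gamma_j)$.

Each $\Gamma_{ii'}$ is binomial with mean $s/k_{g(i)}\le sk^{-1/5}$, and these means sum to at most $n$. The following estimate is proved in Appendix A.

**Claim 1.** *If $\Gamma$ is binomial with mean $\lambda\le sk^{-1/5}$, then $\mathbb E\,e^{\beta\phi(\Gamma)}\le\exp(3k^{-1/20}\lambda)$.*

Since $n\le k^{101/100}d$, the second moment is at most $\exp(3k^{-1/20}n)\le e^{kd}$. Together with (5) and (6), this proves (4). ∎

For $v\notin S$, call $v$ *$S$-fresh at time $t$* if it has taken part in at most $D$ queries so far, at most $4d$ of them with elements of $S$. A *nomination rule* specifies, for each $S$ and each $v\notin S$, a family of transcript prefixes at whose end $v$ is $S$-fresh. We say that $S$ *nominates* $v$ if the transcript has a prefix in this family.

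**Lemma 2.** *Suppose that on every transcript, every set nominates at most $3\rho n$ elements. Then for each $i$, the expected number of $v\in V_i$ nominated by $V_i\setminus\{v\}$ is $o(d)$.*

*Proof.* As in [9], we vary the label of a single element. Fix $v$ and all other labels, and put $S=V_i\setminus\{v\}$. Let $\mathbb P_j$ be the law of the transcript when $\sigma(v)=j$. Let $\mathcal X$ be the set of minimal prefixes by which $S$ nominates $v$. For $j\ne i$, let $\mathcal X_j\subseteq\mathcal X$ consist of the prefixes in which $v$ has at most $d$ queries with elements labelled $j$.

Each $x\in\mathcal X$ is missing from at most $D/d\le\varepsilon k$ of the sets $\mathcal X_j$. It therefore lies in at least $k/2$ of them, and
$$\mathbb P_i(\mathcal X)\le\frac2k\sum_{j\ne i}\mathbb P_i(\mathcal X_j).$$

Along a prefix $x\in\mathcal X_j$, the answer laws under $\mathbb P_i$ and $\mathbb P_j$ differ at no more than $5d$ queries. Consider the oracle whose answer law on each pair is proportional to the square of its law under $\mathbb P_i$ divided by its law under $\mathbb P_j$. Let $\mathbb P^*$ be the resulting transcript law. By (1), $\mathbb P_i(x)^2/\mathbb P_j(x)\le e^{5\beta d}\,\mathbb P^*(x)$ for $x\in\mathcal X_j$. Since $\mathcal X_j$ is prefix-free, Cauchy–Schwarz gives
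$$\mathbb P_i(\mathcal X_j)^2\le\mathbb P_j(\mathcal X_j)\sum_{x\in\mathcal X_j}\frac{\mathbb P_i(x)^2}{\mathbb P_j(x)}\le k^{1/40}\,\mathbb P_j(\mathcal X).$$
Consequently,
$$\mathbb P_i(\mathcal X)\le2k^{1/80}\Big(\frac1k\sum_{j\ne i}\mathbb P_j(\mathcal X)\Big)^{1/2}.$$

Average the quantity in parentheses over the other labels. The result is the probability that $v\notin V_i$ and $V_i$ nominates $v$. By hypothesis, the average of this probability over $v$ is at most $3\rho$. The expectation in the lemma equals $\frac1k\sum_v\mathbb E\,\mathbb P_i(\mathcal X)$. By Jensen's inequality and (2), it is at most
$$2sk^{1/80}\sqrt{3\rho}\le4d\,k^{1/100+1/80-1/20}=o(d).\qquad∎$$

*Proof of Theorem 2.* The *list* of an element records, in order, its partners in its first $D$ queries. We cut each list into $M$ *blocks* of $b$ positions. Let $W_t(S)$ be the set of elements whose list at time $t$ contains at least $4d$ members of $S$. This set increases with both $t$ and $S$.

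For the analysis only, draw $R=\lceil k^{1/5}\rceil$ uniform elements, independently of each other and of everything else. We call them *probes*. Lemmas 1 and 2 will be applied conditionally on the probes.

**Step 1: The tests.** For each probe and each $j\le M$, define a test as follows. The time $\tau$ is the time at which the probe's $j$-th block is completed, and $X$ is the content of its first $j$ blocks. If that block is never completed, use $(T,\emptyset)$. There are $RM\le k^{7/10}$ tests.

**Step 2: The nomination rule.** Only sets with $1\le|S|\le2s$ make nominations. Such a set nominates $v\notin S$ if, at some time $t$ when $v$ is $S$-fresh, one of the following holds:

- (a) $v\in W_t(S)$ and $|W_t(S)|\le\rho n$;
- (b) some block of a probe's list currently contains $v$ and at least $d$ members of $S$;
- (c) $t=T$ and $S\cup\{v\}$ is a part of the output.

Rule (a) nominates at most $\rho n$ elements, because the sets $W_t(S)$ are nested. The entries of a list are distinct, so at most $2s/d$ of its blocks ever contain $d$ members of $S$. Rule (b) therefore nominates at most $R(2s/d)b\le2nR/M\le\rho n$ elements. Rule (c) nominates at most one. Thus Lemma 2 applies.

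**Step 3: Exceptional clusters.** Call an element *heavy* if it takes part in more than $D$ queries in the whole run. Let $t_i$ be the first time at which $|V_i\cap W_t(V_i)|\ge d$, if there is one. Call $V_i$ *exceptional* if any of the following holds:

1. $|V_i|\notin[s/2,2s]$.
2. $V_i$ contains more than $d$ heavy elements.
3. Some test catches $V_i$.
4. At least $d$ elements $v\in V_i$ are nominated by $V_i\setminus\{v\}$.
5. The time $t_i$ exists, $|W_{t_i}(V_i)|>\rho n$, and $W_{t_i}(V_i)$ contains no probe.

For each $i$, events 1, 4 and 5 have probability $o(1)$. This follows, respectively, from the Chernoff bound, from Lemma 2 with Markov's inequality, and from $(1-\rho)^R=o(1)$. There are at most $2T/D$ heavy elements, so by (3) event 2 holds for at most $\eta k/4$ clusters. By Lemma 1, event 3 holds for at most $\eta k/2+o(k)$ clusters in expectation. The expected number of exceptional clusters is thus at most $\eta k$.

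**Step 4: Only exceptional clusters are recovered.** Suppose $V_i$ is not exceptional. Call $v\in V_i$ *ordinary at time $t$* if it is neither heavy nor in $W_t(V_i)$. Such an element has fewer than $4d$ partners in $V_i$ at that time, and it is $(V_i\setminus\{v\})$-fresh. We first show that $t_i$ does not exist. Suppose that it does.

*Case 1: $|W_{t_i}(V_i)|\le\rho n$.* Take any $v\in V_i\cap W_{t_i}(V_i)$, and put $S=V_i\setminus\{v\}$. Let $t\le t_i$ be the time at which the list of $v$ received its $4d$-th member of $S$. At that time $v$ was $S$-fresh and $v\in W_t(S)\subseteq W_{t_i}(V_i)$. So rule (a) nominates $v$. There are at least $d$ such elements, and event 4 holds.

*Case 2: $|W_{t_i}(V_i)|>\rho n$.* One query adds at most two elements to $W_t(V_i)$. Hence at most $2d+1$ elements of $V_i$ are not ordinary at time $t_i$. At that time, any $A\subseteq V_i$ contains at most $4d|A|$ queried pairs with an ordinary end, and at most $d|A|$ other pairs. So $V_i$ is sparse at all times up to $t_i$.

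Since event 5 fails, the list of some probe contains at least $4d$ members of $V_i$ at time $t_i$. Since event 3 fails, the completed blocks of that list contain fewer than $d$ of them. Its unfinished block therefore contains at least $3d+1$, of which at least $d$ are ordinary. Rule (b) nominates these, and again event 4 holds.

Both cases are contradictions, so $t_i$ does not exist. At time $T$, the cluster then has at least $s/2-2d\ge d$ ordinary elements. If $V_i$ were a part of the output, rule (c) would nominate all of them. Hence $V_i$ is not a part of the output. ∎

*Proof of Theorem 1.* Let $\bar T$ be the largest expected number of queries on a balanced clustering. Since $n/k\ge2C\log n/L$, a random clustering is balanced with probability at least $1-n^{-2}$. Stop the algorithm after $20\bar T$ queries, fix its coins, and pad. This gives a deterministic algorithm making exactly $T\le20\bar T$ distinct queries. With probability at least $2/3$, the random clustering is balanced and this algorithm outputs it.

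The first two bounds below are due to [9] and, for symmetric errors, [14]. We include short proofs for our class of instances.

*The term $nk/\beta$.* Fix $v$ and the other labels. Abort the run just before $v$ would take part in more than $20T/n$ queries. Let $\mathbb P_i$ be the law of the run when $\sigma(v)=i$, and $\mathbb P_0$ its law when $v$ forms a cluster by itself. Let $E_i$ be the event that the run is not aborted and that the clustering with $\sigma(v)=i$ is balanced and is output.

The events $E_i$ are disjoint, and the chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le20\beta T/n$. By Pinsker's inequality,
$$\frac1k\sum_{i=1}^k\mathbb P_i(E_i)\le\frac1k+\sqrt{\frac{10\beta T}{nk}}.$$
In any run, at most $n/10$ elements take part in more than $20T/n$ queries. So the left side, averaged over $v$ and the other labels, is at least $2/3-1/10$. Since $k\ge2$, we obtain $T=\Omega(nk/\beta)$.

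*The term $n\log n/\beta$.* Obtain $\sigma'$ from $\sigma$ by giving a uniform element $v$ a uniform different label. Compare the two joint laws of $(\sigma,\sigma',\text{transcript})$ in which the oracle follows $\sigma$ and $\sigma'$, respectively. Only queries involving $v$ contribute to the divergence of the first from the second, so it is at most $2\beta T/n$.

Consider the event that the output is the clustering of $\sigma$. Under the first law it has probability at least $2/3$. Under the second it has probability at most $2/n$. Indeed, given a balanced $\sigma'$, the clustering of $\sigma$ is uniform over $n(k-1)$ distinct possibilities and is independent of the run. Data processing gives
$$2\beta T/n\ge\tfrac23\log(n/2)-\log2.$$

*The term $k^2\log^2k/\beta^2$.* If $k$ is bounded by a constant, or if $n\beta/k\ge\log^2k$, this term is $O(nk/\beta)$. Otherwise $\log k\le n\beta/k\le k^{1/100}$. The algorithm recovers at least $2k/3$ clusters in expectation, so Theorem 2 with $\eta=1/2$ gives the bound. ∎

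## 3 Algorithms

### 3.1 Information-Theoretic Optimal Algorithm

Let $n_0$ be the number of elements that lie in clusters that are not large.

**Theorem 3.** *There is a randomized algorithm, given only $n$, $p$, $q$ and $L$, with the following guarantees. With probability $1-O(n^{-2})$, every set it outputs is a true cluster and every large cluster is output. Its expected number of queries is*
$$O\Big(\frac{n(k+\log n)}\beta+\frac{k^2\log^2k}{\beta^2}+\frac{n_0k\log n}\beta\Big).$$

**Corollary.** *Let $2\le k\le n\beta/(2C\log n)$. The query complexity of recovering a clustering into $k$ large clusters is*
$$\Theta\Big(\frac{n(k+\log n)}\beta+\frac{k^2\log^2k}{\beta^2}\Big).$$

**Remark 1.** For fixed $p$ and $q$, the last term dominates when the average cluster size is between order $\log n$ and order $\log^2n$. At the lower end of this range the complexity is $\Theta(n^2)=\Theta(nk\log n)$. The upper bound of [9] is therefore tight there, and the earlier lower bounds are not.

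**Scores.** Let $Y_{uv}\in\{0,1\}$ indicate a "yes" answer. Define $\omega(u,v)=(Y_{uv}-1+q)/(q-p)$ and $\omega(u,u)=1$. This score has mean $1$ inside a cluster and mean $0$ across clusters.

Suppose $Y$ is Bernoulli with any mean in $[1-q,1-p]$. Its score has variance at most $q(1-p)/(q-p)^2\le L/\beta$, and it differs from its mean by at most $1/(q-p)\le L/\beta$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
$$\mathbb E\,e^{\theta(\omega-\mathbb E\omega)}\le e^{\theta^2L/\beta}\qquad\text{for }|\theta|\le\beta/L. \tag{7}$$

Let $\omega(S,S')$ be the average score over $S\times S'$. Its mean $\mu(S,S')$ is the fraction of these pairs that lie within a cluster. We identify an element with its singleton. Call $(S,S')$ *accurate* if $|\omega(S,S')-\mu(S,S')|\le1/20$. Each unordered pair occurs at most twice in $S\times S'$. So for fixed $S$ and $S'$, (7) and the Chernoff bound with parameter $\beta/(80L)$ give
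$$\Pr\big((S,S')\text{ is not accurate}\big)\le2e^{-\kappa|S||S'|},\qquad\text{where }\kappa=\frac\beta{3200L}. \tag{8}$$

We say that $S$ *represents* $V_i$ if $|S\cap V_i|\ge0.9|S|$. If $S$ represents $V_i$ and $(v,S)$ is accurate, then
$$\omega(v,S)\ge\tfrac34\ \text{ when }v\in V_i,\qquad\omega(v,S)\le\tfrac14\ \text{ when }v\notin V_i. \tag{9}$$

**Algorithm 1.** As in [9], we extract *seeds* from a fully queried pool of elements. As in [12], a seed need not be pure. This allows the first seeds to be too small for error-free decisions. We remove the resulting errors by the standard device of splitting the elements into two halves [10].

To assign an element, we guess its seed cheaply and then verify the guess, following [14]. The guess uses a biased random walk, as in noisy computation [5]. All answers are stored, so only distinct pairs cost queries.

*Procedure Search$(v)$.* The input is a collection of seeds of a common size $h$, none of which contains $v$. Put $\theta=\beta/(8L)$.

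1. Perform up to $h$ rounds. In each round, treat each seed $S$ as follows. Start a walk at $0$ and take up to $h$ steps, each adding $\omega(v,u)-1/2$ for an independent uniform $u\in S$. Abandon the walk as soon as its value is at most $-1/\theta$. If it survives all $h$ steps, query $v$ with all of $S$, and return $S$ if $\omega(v,S)\ge1/2$.
2. If nothing has been returned, query $v$ with every element of every seed. Return a seed with $\omega(v,S)\ge1/2$ if there is one, and "none" otherwise.

Put
$$K=n\kappa,\qquad m=\Big\lceil\frac{10\log K}\kappa\Big\rceil,\qquad m'=\Big\lceil\frac{110\log n}\kappa\Big\rceil.$$
We take $C$ large enough that every large cluster has at least $8m'$ elements. If $n<8m'$, output nothing. Otherwise, place each element in $A$ or $B$ by a fair coin and run three phases.

*Phase 1: Approximate clustering of $A$.* Start with an empty pool and no seeds. Process each $v\in A$ in turn.

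1. Run Search$(v)$ on the current seeds. If it returns a seed, put $v$ in that seed's *bin*.
2. Otherwise, add $v$ to the pool and query it with every element there. Then, as long as the pool contains an $m$-element set $S$ with $\omega(S,S)\ge0.95$ and $\omega(S,S')\le1/2$ for every current seed $S'$, make $S$ a seed with an empty bin. Elements never leave the pool.

*Phase 2: Exact clustering of $B$.* From each bin with at least $m'$ elements, take the first $m'$ as a seed. Using only these seeds, assign every $v\in B$ by Search$(v)$.

*Phase 3: Exact clustering of $A$.* From each class of $B$ found in Phase 2 that has at least $m'$ elements, take the $m'$ smallest elements as a seed. Using only these seeds, assign every $v\in A$ by Search$(v)$. Output each of these classes together with the elements of $A$ assigned to it.

### 3.2 Analysis

Search returns a seed of score at least $1/2$ exactly when one exists. With $j$ seeds it makes at most $jh$ queries. Call an invocation *clean* if there are at most $k$ seeds, one of them has $\omega(v,S)\ge3/4$, and all the others have $\omega(v,S)\le1/4$.

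**Lemma 3.** *Fix all oracle answers. A clean invocation of Search makes $O(k/\beta+h)$ queries in expectation over its own coins.*

*Proof.* The sampled answers in a walk are independent Bernoulli variables. By (7) and monotonicity in their mean, a step $\xi$ satisfies $\mathbb Ee^{-\theta\xi}\le e^{-\theta/8}$ for the high-scoring seed. For every other seed it satisfies $\mathbb Ee^{\theta\xi}\le e^{-\theta/8}$.

By the maximal inequality for nonnegative supermartingales, a walk on the high-scoring seed is abandoned with probability at most $1/e$. So the expected number of rounds is $O(1)$, and step 2 contributes at most $e^{-h}kh\le k$ queries in expectation. The high-scoring seed costs at most $h$ queries in total.

A walk on any other seed survives $t$ steps with probability at most $e^{1-\theta t/8}$. Its expected cost, including verification, is at most
$$\sum_{t\ge0}e^{1-\theta t/8}+he^{1-\theta h/8}=O(1/\beta).\qquad∎$$

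Call $v\in A$ *misjudged* if, when its turn comes in Phase 1, the pair $(v,S)$ is inaccurate for one of the first $\lfloor K\rfloor$ existing seeds $S$. The following claim is proved in Appendix A.

**Claim 2.** *We have $m'\ge10m$ and $n/(0.9m)\le K$. With probability $1-O(n^{-2})$, all of the following hold.*

1. *Every pair of $m$-element sets is accurate.*
2. *Fewer than $m$ elements are misjudged.*
3. *Every large cluster has at least $2m'$ elements in each of $A$ and $B$.*
4. *Every $v\in B$ forms an accurate pair with every seed of Phase 2.*
5. *Whenever $|V_i\cap B|\ge m'$, every $v\in A$ forms an accurate pair with the set of the $m'$ smallest elements of $V_i\cap B$.*

**Lemma 4.** *On the event of Claim 2, the seeds in each phase represent distinct clusters, and the pool has at most $(k+1)m$ elements. Every output set is a true cluster, and every large cluster is output.*

*Proof.* A seed of Phase 1 satisfies
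$$0.9\le\mu(S,S)=\sum_i\Big(\frac{|S\cap V_i|}m\Big)^2\le\max_i\frac{|S\cap V_i|}m,$$
so it represents a cluster. Two $m$-element sets that represent the same cluster have $\omega(S,S')\ge0.81-0.05>1/2$. Hence the seeds represent distinct clusters. Their number is at most $\min\{k,\,n/(0.9m)\}\le K$.

An $m$-element subset $S$ of $V_i$ has $\omega(S,S)\ge0.95$. It also has $\omega(S,S')\le0.15$ for each seed $S'$ of another cluster. So $V_i$ has a seed as soon as the pool holds $m$ of its elements.

By (9), an element that is not misjudged enters the bin of its own cluster if that bin exists, and enters the pool otherwise. Thus at most $m$ such elements of each cluster enter the pool. This proves the bound on the pool. It also shows that the bin of $V_i$ contains fewer than $m$ outsiders, and contains all but at most $2m$ elements of $V_i\cap A$.

Since $m\le m'/10$, the seeds of Phase 2 represent distinct clusters. Every large cluster has such a seed, because its bin exists and has at least $2m'-2m\ge m'$ elements. By item 4 and (9), Phase 2 finds exactly $V_i\cap B$ for every represented cluster.

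The seeds of Phase 3 are therefore among the sets in item 5, and by item 3 every large cluster has one. By (9), Phase 3 adds exactly $V_i\cap A$ to the corresponding class. ∎

**Lemma 5.** *The expected number of queries is as stated in Theorem 3.*

*Proof.* There are at most $2n$ invocations of Search. By Lemma 3, the clean ones cost $O(n(k+\log n)/\beta)$ in expectation.

Consider the other queries on the event of Claim 2. In Phase 1, an invocation is clean unless its element is misjudged or enters the pool. These exceptions and the pool itself cost $O(k^2m^2)$. In Phases 2 and 3, every invocation for an element of a large cluster is clean, so the remaining ones cost at most $n_0km'$. The failure event of Claim 2 contributes $O(1)$ to the expectation, since there are fewer than $n^2$ pairs.

It remains to bound $k^2m^2=O(k^2\log^2K/\beta^2)$. Since $\log^2x\le x$ for $x\ge1$, we have $\log^2K\le2\log^2k+2K/k$. As $K=O(n\beta)$, this gives
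$$k^2m^2=O\Big(\frac{k^2\log^2k}{\beta^2}+\frac{nk}\beta\Big).\qquad∎$$

Lemmas 4 and 5 prove Theorem 3. The corollary follows from Theorem 1 and the case $n_0=0$ of Theorem 3.

**Running Time.** Exhaustive search for seeds in the pool takes quasi-polynomial time for fixed $p$ and $q$, as does the corresponding algorithm of [9]. Unlike that algorithm, ours is randomized and does not attempt a maximum likelihood estimate of the small clusters.

## 4 Small Clusters and the Stochastic Block Model

The upper bound of [9] recovers the large clusters without any assumption on the others. For this task, the factor $\log^2k$ in the last term becomes $\log^2n$.

**Theorem 4.** *Let $2\le k\le n\beta/(2C\log n)$. Consider the task of outputting, with probability at least $3/4$, a family of disjoint sets that includes every large cluster. Over clusterings with at most $k$ clusters, its worst-case expected query complexity is*
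$$\Theta\Big(\frac{n(k+\log n)}\beta+\frac{k^2\log^2n}{\beta^2}\Big).$$

*Proof.* The upper bound is Theorem 3 with $n_0\le kC\log n/\beta$. Theorem 1 gives the first term of the lower bound. For the second, let $\bar T$ be the worst-case expected number of queries of an algorithm for the task.

Take $k_1=\lceil k/2\rceil$ *common* labels and $k_2=\lfloor k/2\rfloor$ *rare* labels. Put $s_0=\log n/(10\beta)$. Give each rare label probability $s_0/n$, and divide the remaining probability, which is at least $0.9$, equally among the common labels.

Choose $v$ uniformly, and label all other elements independently from this distribution. Obtain $\sigma$ by giving $v$ a uniform rare label, and $\sigma'$ by giving it a uniform common label. By the Chernoff bound, with probability at least $1-n^{-2}$ all common classes of $\sigma$ are large and together contain at least $n/2$ elements.

Let $E$ be the event that the output includes all common classes of $\sigma$. If the oracle follows $\sigma$, then $E$ has probability at least $2/3$.

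Suppose instead that the oracle follows $\sigma'$. Given $\sigma'$ and the output, $v$ is uniform among the elements with a common label. If all common classes of $\sigma'$ are large, the disjointness of the output sets allows $E$ for at most one choice of $v$. Hence $E$ has probability at most $3/n$.

We now bound the divergence of the first experiment from the second. In the first, $v$ is a uniform element conditioned on an event of probability $k_2s_0/n$. It therefore takes part in at most $2\bar T/(k_2s_0)$ queries in expectation. The label $\sigma'(v)$ is independent of that run, so a $1/k_1$ fraction of these queries, at most, go to the class $\sigma'(v)$ in expectation. The only other queries that contribute are those inside the rare class of $v$, and there are at most $s_0$ of them in expectation. By (1) and data processing,
$$\beta s_0+\frac{2\beta\bar T}{k_1k_2s_0}\ge\tfrac23\log(n/3)-\log2.$$
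Since $\beta s_0=(\log n)/10$, this gives $\bar T=\Omega(k^2\log^2n/\beta^2)$. ∎

**Remark 2.** Consider a stochastic block model with $k=n^{\Omega(1)}$ balanced communities and edge probabilities $1-p$ and $1-q$. Suppose $n\beta/k$ is a sufficiently large constant multiple of $\log n$. Theorem 3 shows that exact recovery is possible. Theorem 1 shows that every adaptive algorithm achieving it reads $\Omega(n^2)$ entries of the adjacency matrix.

## Appendix A. Proofs of the claims

*Proof of Claim 1.* Put $\gamma=k^{-1/20}$. If $x\le1$ or $x\le\gamma/\beta$, then $\beta\phi(x)\le\gamma x$. These values of $\Gamma$ contribute at most $\mathbb Ee^{\gamma\Gamma}\le e^{2\gamma\lambda}$.

Every other value satisfies $x\ge2$ and $x>\gamma/\beta$. We have $\Pr(\Gamma=x)\le(e\lambda/x)^x$, and (2) gives $e^{\beta\phi(x)}\le k^{x/40}$. Therefore
$$\Pr(\Gamma=x)\,e^{\beta\phi(x)}\le\Big(\frac{e\lambda k^{1/40}}x\Big)^x\le e\lambda k^{1/40}\zeta^{x-1},\qquad\text{where }\zeta=\frac{e\lambda\beta k^{1/40}}\gamma.$$
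Since $\lambda\beta\le k^{1/100-1/5}$, we have $\zeta\le ek^{-0.115}$. For large $k$, these terms sum to at most $2e^2k^{-0.09}\lambda\le\gamma\lambda$. Finally, $e^{2\gamma\lambda}+\gamma\lambda\le e^{3\gamma\lambda}$. ∎

*Proof of Claim 2.* Since $n\ge8m'$ and $\kappa\le1$, we have $e\le K\le n$. Hence $10/\kappa\le m\le11\log n/\kappa\le m'/10$. This gives $n/(0.9m)\le K$ and
$$\binom nm\le\Big(\frac{en}m\Big)^m\le K^m.$$
The inequality $xy\ge x+\log y$ for $x,y\ge1$ also gives $m\ge10(\log K+\log(1/\kappa))=10\log n$.

*Item 1.* By (8), the failure probability is at most $2K^{2m}e^{-\kappa m^2}\le2K^{-8m}$.

*Item 2.* Condition on the split, on the coins used before the turn of $v$, and on all answers among the elements that precede $v$. These data determine the current seeds and which earlier elements were misjudged. They are independent of the answers involving $v$. So by (8), $v$ is misjudged with conditional probability at most $2Ke^{-\kappa m}\le2K^{-9}$. The probability that at least $m$ elements are misjudged is thus at most $\binom nm(2K^{-9})^m\le(2K^{-8})^m$.

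*Item 3.* By Hoeffding's inequality, the failure probability is at most $2ne^{-m'}$.

*Items 4 and 5.* The seeds in item 4 depend only on the algorithm's coins and on the answers inside $A$. The sets in item 5 depend only on the split. Both are independent of the answers between $A$ and $B$, given the split. By (8), each item fails with probability at most $2n^2e^{-\kappa m'}$.

Each of these bounds is $O(n^{-2})$. ∎
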